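# A SHORT PROOF OF THE "LOCAL MAX – GLOBAL MIN" PROPERTY FOR VECTOR-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagdasar and Popovici proved that if a componentwise explicitly quasiconvex function on a convex set has an ideal, strong or weak local maximizer in the intrinsic core of that set, then this point is a global minimizer of the same kind. We prove the three statements together, directly from the definitions, using one auxiliary point and one implication between three values of a scalar function. No "local min – global min" theorem and no structure theorem for quasiconvex functions is needed. We also recover the known consequences for linear fractional criteria.

*2010 Mathematics Subject Classification.* 90C29; 90C26.

*Key words and phrases.* Explicit quasiconvexity; Intrinsic core; Vector optimization; Local maximizer.

## 1. Introduction

Several extremal properties of convex functions survive under weaker convexity assumptions. Two of them are relevant here:

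- the "*local min – global min*" property: for a semistrictly quasiconvex real function, local and global minimizers coincide (Ponstein [5]);
- the "*local max – global min*" property: an explicitly quasiconvex real function attains its global minimum at each local maximizer lying in the intrinsic core of its domain (Bagdasar and Popovici [1]).

In [2, Theorems 4.6, 4.12 and 4.17], Bagdasar and Popovici extended the second property to componentwise explicitly quasiconvex functions with values in $\mathbb R^m$, for ideal, strong and weak optimality. Each of their three proofs has two stages. The local maximizer is first shown to be a *local* minimizer, by a lemma drawn from the decreasing–constant–increasing structure of explicitly quasiconvex functions on an interval. Minimality is then made global by a vectorial "local min – global min" result, which rests on Jahn's $C$-quasiconvexity [4].

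The same authors later unified both properties in [3], through a general extremality principle for functions that are generalized convex with respect to two subsets of the outcome space. That setting is broader than ours. Our comparison with [3] is based on its abstract, and we do not claim that the individual steps below are absent from it.

The purpose of this note is to prove the three theorems of [2], under their original hypotheses, by one short argument that uses none of these tools. It rests on two observations.

- If a point $x$ is better than $x^0$, we can prolong the segment from $x$ slightly beyond $x^0$ and reach a nearby point that is worse than $x^0$. Only the new point has to be near $x^0$. Since $x$ may be arbitrary, the second stage is unnecessary.
- The comparison of the three points needs a single scalar implication, which follows at once from the definitions. The non-strict version, required for strong optimality, is its contrapositive with the endpoints exchanged.

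Prolonging a segment is a classical device for convex functions (Rockafellar [6, Theorem 32.1]), and it is used in [2, Lemma 2.2]. The inequalities in our Lemma 3.1 are contained in [2, Lemma 3.3], and the last step in our proof of (3.1) also occurs in the proof of [2, Theorem 4.12]. Treating several optimality concepts at once is the viewpoint of [3]. What we contribute is the shorter route.

Section 2 fixes the notation. Sections 3 and 4.1 contain the whole proof. For completeness, Sections 4.2 and 5 recover the "local min – global min" results of [2] and its application to linear fractional problems. Section 6 concludes.

## 2. Preliminaries

**2.1. Segments and the intrinsic core.** Let $D$ be a nonempty convex subset of a real topological linear space $X$. For distinct $u,v\in X$, write $]u,v[\;=\{(1-t)u+tv\mid 0<t<1\}$. The *intrinsic core* $\operatorname{icr}D$ consists of the points $x^0\in D$ such that, for each $d\in\operatorname{span}(D-D)$, one has $x^0+td\in D$ for all sufficiently small $t>0$.

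**2.2. Optimality concepts.** For $a,b\in\mathbb R^m$, the notation $a\prec b$ stands for one of the following three irreflexive relations, fixed throughout each statement.

| Concept | Meaning of $a\prec b$ |
|---|---|
| ideal | $a_i<b_i$ for some $i$ |
| strong | $a_i\le b_i$ for all $i$, and $a_i<b_i$ for some $i$ |
| weak | $a_i<b_i$ for all $i$ |

Let $f=(f_1,\dots,f_m):D\to\mathbb R^m$. A point $x^0\in D$ is

- a *global minimizer* if no $x\in D$ satisfies $f(x)\prec f(x^0)$;
- a *global maximizer* if no $y\in D$ satisfies $f(x^0)\prec f(y)$.

*Local* minimizers and maximizers are defined in the same way, with $D\cap V$ in place of $D$ for some neighborhood $V$ of $x^0$.

The three rows give exactly the ideal, strong and weak notions of [2]. For instance, in the first row $x^0$ is a global minimizer precisely when $f_i(x^0)\le f_i(x)$ for all $i$ and all $x\in D$.

## 3. Generalized convexity

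A function $g:D\to\mathbb R$ is called

- *quasiconvex* if $g(z)\le\max\{g(u),g(v)\}$ for all distinct $u,v\in D$ and $z\in\,]u,v[$;
- *semistrictly quasiconvex* if $g(z)<g(v)$ for all $u,v\in D$ with $g(u)<g(v)$ and all $z\in\,]u,v[$;
- *explicitly quasiconvex* if it has both properties.

A vector function has one of these properties *componentwise* when each of its components has it.

**Lemma 3.1.** *Let $g:D\to\mathbb R$ be explicitly quasiconvex, let $u,v\in D$ be distinct, and let $z\in\,]u,v[$. Then*

$$g(u)<g(z)\ \Longrightarrow\ g(z)<g(v), \tag{3.1}$$

$$g(u)\le g(z)\ \Longrightarrow\ g(z)\le g(v). \tag{3.2}$$

*Proof.* If $g(u)<g(z)$, quasiconvexity forces $g(z)\le g(v)$. Hence $g(u)<g(v)$, and semistrict quasiconvexity gives $g(z)<g(v)$. This proves (3.1). Exchanging $u$ and $v$ in (3.1) and taking the contrapositive gives (3.2). □

## 4. Extremal properties

### 4.1. Local maximizers vs. global minimizers

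The following statement comprises Theorems 4.6, 4.12 and 4.17 of [2].

**Theorem 4.1.** *Let $f:D\to\mathbb R^m$ be componentwise explicitly quasiconvex and let $x^0\in\operatorname{icr}D$. If $x^0$ is an ideal (resp. strong, weak) local maximizer of $f$, then $x^0$ is an ideal (resp. strong, weak) global minimizer of $f$.*

*Proof.* Let $V$ be a neighborhood of $x^0$ such that $x^0$ is a maximizer on $D\cap V$. Suppose that $f(x)\prec f(x^0)$ for some $x\in D$; in particular, $x\ne x^0$. For small $t>0$, the point

$$y=x^0+t(x^0-x)$$

lies in $D$, because $x^0\in\operatorname{icr}D$, and in $V$, because $y\to x^0$ as $t\to0$. Moreover, $x^0=(tx+y)/(1+t)\in\,]x,y[$. By Lemma 3.1, for every $i$,

$$f_i(x)<f_i(x^0)\Rightarrow f_i(x^0)<f_i(y),\qquad f_i(x)\le f_i(x^0)\Rightarrow f_i(x^0)\le f_i(y).$$

So each inequality in the definition of $f(x)\prec f(x^0)$ yields the corresponding inequality in the definition of $f(x^0)\prec f(y)$. Thus $f(x^0)\prec f(y)$ with $y\in D\cap V$, contrary to the choice of $V$. □

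**Remark 4.2.** The same proof gives slightly more.

a) The topology serves only to place $y$ in $V$. The theorem therefore holds in any real linear space, with local maximality replaced by the following weaker condition: for each $x\in D$ there is $t>0$ such that $y=x^0+t(x^0-x)$ lies in $D$ and $f(x^0)\not\prec f(y)$.

b) The point $y$ does not depend on $i$. Hence the components may form an arbitrary family, finite or not, with $\prec$ defined by the same table.

### 4.2. Local minimizers vs. global minimizers

The next result plays no part in Theorem 4.1. We include it, with its standard proof, for use in Section 5.

**Proposition 4.3.** *Let $f:D\to\mathbb R^m$ and $x^0\in D$ satisfy*

$$x\in D,\quad f(x)\prec f(x^0),\quad z\in\,]x,x^0[\quad\Longrightarrow\quad f(z)\prec f(x^0). \tag{4.1}$$

*Then $x^0$ is a local minimizer if and only if it is a global minimizer.*

*Proof.* A global minimizer is a local one. If $x^0$ is not a global minimizer, choose $x\in D$ with $f(x)\prec f(x^0)$. Every neighborhood of $x^0$ meets $]x,x^0[\,\subseteq D$, so by (4.1) the point $x^0$ is not a local minimizer. □

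**Remark 4.4.** For $z\in\,]x,x^0[$, semistrict quasiconvexity of $f_i$ turns $f_i(x)<f_i(x^0)$ into $f_i(z)<f_i(x^0)$. Quasiconvexity does the same for $\le$. Thus (4.1) holds in the ideal and weak cases if $f$ is componentwise semistrictly quasiconvex, and in all three cases if $f$ is componentwise explicitly quasiconvex.

In the strong and weak cases, requiring (4.1) at every $x^0$ is the definition of $(\lneq,\lneq)$- and $(<,<)$-semistrict quasiconvexity in [2], respectively. Proposition 4.3 therefore contains [2, Lemmas 4.4, 4.11 and 4.16].

## 5. Applications

Consider a linear fractional function $g=p/q$, where $p$ and $q$ are affine and $q>0$ on $D$. For $z=(1-t)u+tv$ with $u,v\in D$ and $0<t<1$,

$$g(z)=\frac{(1-t)q(u)}{q(z)}\,g(u)+\frac{t\,q(v)}{q(z)}\,g(v).$$

The two weights are positive and sum to $1$, so $g$ and $-g$ are explicitly quasiconvex. The following result, which recovers [2, Theorem 5.1], thus applies whenever all criteria are linear fractional.

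**Corollary 5.1.** *Let $f:D\to\mathbb R^m$, and suppose that $f$ and $-f$ are componentwise explicitly quasiconvex. For each of the three optimality concepts:*

1° *local and global minimizers coincide;*

2° *local and global maximizers coincide;*

3° *a point of $\operatorname{icr}D$ is a global minimizer if and only if it is a global maximizer.*

*If also $\operatorname{icr}D\ne\emptyset$, as is always the case for $X=\mathbb R^n$, then:*

4° *$\operatorname{icr}D$ contains an ideal global minimizer (equivalently, maximizer) if and only if $f$ is constant.*

*Proof.* Since $a\prec b$ is equivalent to $-b\prec-a$, replacing $f$ by $-f$ exchanges minimizers and maximizers. Applying Proposition 4.3 and Remark 4.4 to $f$ and to $-f$ gives 1° and 2°. Applying Theorem 4.1 to both functions gives 3°.

By 3°, an ideal global minimizer or maximizer $x^0\in\operatorname{icr}D$ satisfies $f_i(x^0)\le f_i(x)\le f_i(x^0)$ for all $i$ and all $x\in D$, so $f$ is constant. Conversely, if $f$ is constant, every point of $\operatorname{icr}D$ is an ideal global minimizer and maximizer. □

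## 6. Conclusions

For componentwise explicitly quasiconvex functions, the ideal, strong and weak "local max – global min" properties at points of the intrinsic core all follow from implication (3.1), applied on a single segment. The passage through local minimality can be omitted, and with it the auxiliary notions of vector quasiconvexity used in [2].

## References

[1] O. Bagdasar and N. Popovici, *Local maximum points of explicitly quasiconvex functions*, Optim. Lett. **9** (2015), 769–777.

[2] O. Bagdasar and N. Popovici, *Local maximizers of generalized convex vector-valued functions*, J. Nonlinear Convex Anal. **18** (2017), 2229–2250.

[3] O. Bagdasar and N. Popovici, *Unifying local-global type properties in vector optimization*, J. Global Optim. **72** (2018), 155–179.

[4] J. Jahn, *Vector optimization. Theory, applications, and extensions*, 2nd ed., Springer-Verlag, Berlin Heidelberg, 2011.

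[5] J. Ponstein, *Seven kinds of convexity*, SIAM Review **9** (1967), 115–119.

[6] R. T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, 1970.
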